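# JOBS on Noisy Measurements: Exact Error and a Two-Thirds Law for the Bootstrap Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** JOBS fits one predictor to each of $K$ bootstrap samples of size $L$, couples the predictors through the $\ell_{1,2}$ norm, and averages them. Its equality-constrained form was designed for noiseless data. We ask what this form does when the $m$ measurements are noisy, so that every predictor must interpolate noise. For Gaussian sensing matrices and a wide range of $L$, we find the output in closed form. Its worst-case squared error over $s$-sparse signals in $\mathbb R^n$ is asymptotically $\sigma^2[s/L+4(L/m)^2\ln(n/m)]$. For large ensembles, the best bootstrap size is $\frac12(sm^2/\ln(n/m))^{1/3}$. It gives error $3\sigma^2(s/m)^{2/3}\ln^{1/3}(n/m)$ without knowledge of the noise level, whereas $\ell_1$ minimization has error $\sigma^2/\ln(n/m)$. We also show that the common support of the predictors has $(1+o(1))m$ elements.

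## I. Introduction

A basic task in Compressed Sensing is to estimate an $s$-sparse vector $x^\star\in\mathbb R^n$ from $y=Ax^\star+z\in\mathbb R^m$, where $z$ is noise. When $z=0$, the standard decoder is Basis Pursuit:
$$\mathbf P_1:\quad \min |x|_1\ \text{ s.t. }\ y=Ax .$$

Bagging [1] solves such a problem separately on several bootstrap samples and averages the results. Liu, Chin and Tran [2] proposed to solve the problems jointly. Their method, JOBS, draws samples $\mathcal I_1,\dots,\mathcal I_K$ of $L$ measurements each and solves
$$\mathbf J_{12}:\quad \min\|X\|_{1,2}\ \text{ s.t. }\ y[\mathcal I_j]=A[\mathcal I_j]x_j,\quad j=1,\dots,K .$$
Here $\|X\|_{1,2}$ is the sum of the Euclidean norms of the rows of $X=(x_1,\dots,x_K)$. The output is $x^J=K^{-1}\sum_jx_j$.

For noisy data, [2] relaxes the constraints by a tolerance. The resulting error bound is of the order of the noise level, and the best ratio $L/m$ is found by simulation. In this paper we ask: *is the tolerance needed at all, and if it is dropped, which $L$ is best?*

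The closest earlier result is due to Wang, Donhauser and Yang [3]; see also [4]. For Gaussian data with noise variance $\sigma^2$, they show that $\mathbf P_1$ has squared error $(1+o(1))\sigma^2/\ln(n/m)$. General bounds for minimum-norm interpolators, which include group norms, are of order $\sigma^2$ [5]. Polynomial rates are known when the $\ell_1$ norm is replaced by an $\ell_q$ norm with $q>1$ [6]. Exact errors of subsampled ensembles are known when the predictors are fitted separately and all dimensions are proportional [7]. These results do not determine the error of JOBS, whose predictors share both measurements and a penalty.

The main contributions of this paper are: *(i)* We derive a closed form for the output of $\mathbf J_{12}$ on noisy data, and its error with exact constants. *(ii)* We identify the common support of the predictors and the gain from averaging them. *(iii)* We find the optimal bootstrap size among all $1\le L\le m$ for large ensembles. The best error has order $\sigma^2(s/m)^{2/3}$, up to a logarithm. This is polynomially better than $\mathbf P_1$, but slower than the minimax order $\sigma^2s\ln(n/s)/m$ of the tuned LASSO [8].

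Section II describes the model and gives some intuition. Section III collects the tools. Section IV states the results, and Section V proves them. Three auxiliary proofs are in the Appendix.

## II. The Method: JOBS without a Noise Tolerance

### A. JOBS

The matrix $A$ has i.i.d. $\mathcal N(0,1)$ entries and columns $a_i$. The noise is $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The signal is supported in a fixed set $S$ of size $s\ge1$. Each sample consists of $L\le m$ uniform draws. All results hold both with and without replacement. The matrix, the noise and the samples are independent.

Repeated equations have no effect, so we treat $\mathcal I_j$ as a set. Let $D_j$ be the coordinate projection onto it, and put
$$A_j=D_jA,\quad a_{ij}=D_ja_i,\quad z_j=D_jz,\quad M_j(c)=A_j\operatorname{diag}(c)A_j^T .$$
Inverses of $M_j(c)$ are taken on $\mathbb R^{\mathcal I_j}$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\operatorname{avg}$ for the average over $j$.

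For $K$-tuples of scalars or vectors, let $\langle\xi,\xi'\rangle=\operatorname{avg}\xi_j^T\xi_j'$, with norm $\|\xi\|$ and mean $\bar\xi=\operatorname{avg}\xi_j$. A matrix $X$ is the tuple of its columns, and each row $X_i$ is a tuple of scalars. The matrix $X_R$ keeps only the rows in $R$. Let $\mathcal AX=(A_jx_j)_j$, with adjoint $(\mathcal A^*\xi)_{ij}=a_{ij}^T\xi_j$. Then $\mathbf J_{12}$ minimizes $\sum_i\|X_i\|$ subject to $\mathcal AX=(D_jy)_j$.

We use the parameters
$$p=L/m,\quad \Lambda=\ln(n/m),\quad \rho^2=p^2+s/L,\quad \kappa=\rho/\sqrt p .$$
The variables $g_i=a_i^Tz/|z|$ are i.i.d. standard normal. Define $t>0$ by $n\,\mathbb E(g_1^2-t^2)_+=2m$.

### B. Intuitive Explanation

This subsection is heuristic and is not used in the proofs. By the standard variational formula for group norms [9], JOBS chooses a probability vector $w$ that minimizes $\operatorname{avg}(D_jy)^TM_j(w)^{-1}D_jy$.

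Take $x^\star=0$ and $\sigma=1$. If $w$ is spread over many more than $L$ coordinates, then $M_j(w)\approx D_j$. A second-order expansion gives the objective
$$\text{const}-Lp\sum_iw_ig_i^2+L^2|w|^2 ,$$
which is minimized by $w_i=(g_i^2-t^2)_+/(2m)$.

About $m$ coordinates therefore absorb the noise. They act as slack variables, a form of the self-induced regularization described in [10]. The signal rows are then shrunk by $1/\sqrt L$, which costs $s/L$. Most of the absorbed noise cancels in the average, but the part shared by overlapping samples survives.

## III. Preliminaries

Fix $\varepsilon\in(0,1/4)$. Throughout, $m\to\infty$ with
$$m^{1+\varepsilon}\le n\le m^{1/\varepsilon},\qquad K\le m^{1/\varepsilon}.$$
We write $F\lesssim G$ if $F\le(\ln m)^CG$ for some $C=C(\varepsilon)$, and $F=\tilde O(G)$ if $|F|\lesssim G$. For matrices, $\tilde O$ refers to the operator norm.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-D})$ for every $D$. All estimates on random quantities below hold w.o.p., simultaneously over the polynomially many indices involved. Put $\ell=\ln^2m$. By homogeneity, we take $\sigma=1$ in this section and in all proofs.

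The main range of parameters is
$$m^{\varepsilon}\sqrt{sm}\le L\le m^{1-\varepsilon},\qquad K\ge p^{-3}.\tag{1}$$
In this range,
$$m^{-1/2}\le p\le m^{-\varepsilon},\quad L^{-1/2}\le\sqrt p\le\kappa,\quad (Lp)^{-1/2}\le\kappa\le 2m^{-\varepsilon/2},\quad s\le m^{-2\varepsilon}Lp .$$

### A. Gaussian Estimates

We use the usual bounds on nets and on singular values of Gaussian matrices [11]. We also use the Hanson–Wright inequality [11]. For a standard Gaussian vector $a$ and a fixed matrix $N$, it states that, with probability at least $1-2e^{-\tau}$,
$$|a^TNa-\operatorname{tr}N|\le C\big(\|N\|_F\sqrt\tau+\|N\|_{op}\tau\big).\tag{2}$$
In particular, $\mathbb E\exp\big(|a^TNa-\operatorname{tr}N|/(C'\|N\|_F)\big)\le2$.

As $x\to\infty$, we have $\mathbb P(g_1^2>x)\sim\text{const}\cdot x^{-1/2}e^{-x/2}$. Given $g_1^2>x$, the excess $g_1^2-x$ tends to the exponential law of mean $2$, with all moments. Hence
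$$n\,\mathbb P(g_1^2>t^2)=(1+o(1))m,\qquad t^2=(2+o(1))\Lambda .$$

### B. Inclusion Frequencies

Let $P_{rr'}$ be the fraction of the samples that contain both measurements $r$ and $r'$. Suppose $p\le m^{-\varepsilon}$ and $K\ge p^{-3}$. Then $\mathbb EP_{rr}=p(1+O(p))$, and $\mathbb EP_{rr'}=p^2(1+O(p+1/L))$ for $r\ne r'$. The number of repeats in a sample is dominated by a $\mathrm{Bin}(L,p)$ variable. Bernstein's inequality gives
$$\#\mathcal I_j=L-\tilde O(1+Lp),\quad P_{rr}=p(1+\tilde O(p)),\quad P_{rr'}=p^2\big(1+\tilde O(\sqrt p+1/L)\big).\tag{3}$$
Under (1), both $|z_j|^2$ and $|a_{ij}|^2$ therefore equal $L(1+\tilde O(\sqrt p))$. We also have $|z|^2=m+\tilde O(\sqrt m)$, $|z|_\infty+|g|_\infty\lesssim1$ and $|a_i^Tz_j|\lesssim\sqrt L$.

### C. Near-Orthogonality of Independent Vectors

Call a vector *ternary* if its entries lie in $\{0,\pm1\}$.

**Lemma 1 (Reduction to ternary vectors).** *For $c\in\mathbb R^n$, let $c^\alpha_i=\operatorname{sign}(c_i)\mathbb 1\{|c_i|>\alpha\}$, and let $k_\alpha$ be the support size of $c^\alpha$. Then*
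$$c=\int_0^\infty c^\alpha\,d\alpha,\qquad\int_0^\infty k_\alpha\,d\alpha=|c|_1,\qquad\int_0^\infty\sqrt{k_\alpha}\,d\alpha\lesssim|c| .$$

*Proof.* The first two identities are immediate. If $c_k^*$ is the decreasing rearrangement of the $|c_i|$, the last integral equals $\sum_kc^*_k(\sqrt k-\sqrt{k-1})\le|c|\sqrt{1+\ln n}$. ∎

The next lemma is a variant of the restricted isometry estimate of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [12], with logarithmic losses. Its proof, in Appendix A, uses their decoupling idea.

**Lemma 2 (Near-orthogonality).** *Let $b_1,\dots,b_n$ be independent random vectors in a Euclidean space. Suppose $\mathbb E\exp(|\langle b_i,\xi\rangle|/\psi)\le2$ for all unit $\xi$. Put $\beta=\max_i\|b_i\|$ and $b(c)=\sum_ic_ib_i$.*

*(i) With probability at least $1-(6ne^{-\ell})^k$, every ternary $c$ with $k$ nonzero entries satisfies $\|b(c)\|\le\beta\sqrt k+4\psi\ell k$.*

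*(ii) W.o.p., every $c\in\mathbb R^n$ satisfies*
$$\Big|\|b(c)\|^2-\sum_ic_i^2\|b_i\|^2\Big|\lesssim\psi|c|_1\big(\beta|c|+\psi|c|_1\big).$$

Assume (1) and put $k_0=\lceil L\sqrt p\rceil$. Let $A_{j,R}$ consist of the columns of $A_j$ indexed by $R$. Applying (ii) to the columns of $A_j$ gives, for all $j$, $c$ and $R$,
$$|A_jc|\lesssim\sqrt L|c|+|c|_1,\qquad \|M_j(c)\|_{op}\lesssim L|c|_\infty+|c|_1,\tag{4}$$
$$A_{j,R}^TA_{j,R}=L\big(I+\tilde O(p^{1/4})\big)\quad\text{if }\#R\le2k_0 .\tag{5}$$
The second bound in (4) follows from the first, because $\|M_j(c)\|_{op}\le\|A_j\operatorname{diag}(\sqrt{|c_i|})\|_{op}^2$.

**Lemma 3 (Weights that depend on the noise).** *Let $1\le L\le m$. Let $w\ge0$ be a function of $(z,g)$ with $|w|_1\lesssim1$ and $L|w|_\infty\lesssim1$. Then*
$$M_j(w)=|w|_1D_j+\Big(\sum_iw_i(g_i^2-1)\Big)\frac{z_jz_j^T}{|z|^2}+\tilde O\big(\sqrt{L|w|_\infty}\big).$$

The proof is in Appendix B.

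## IV. Theoretical Results for JOBS

### A. Noisy Recovery Performance

**Theorem 4 (JOBS: Closed form and exact error).** *Assume (1), and define*
$$\hat x_i=\begin{cases}\Big(1-\dfrac{\sigma}{\sqrt{\sigma^2+Lx_i^{\star2}}}\Big)x_i^\star,&i\in S,\\[3mm] \dfrac{\sigma L}{2m^{3/2}}\,g_i\,(g_i^2-t^2)_+,&i\notin S.\end{cases}$$
*W.o.p., for every $x^\star$ supported in $S$ and every solution of $\mathbf J_{12}$,*
$$|x^J-\hat x|\le\sigma m^{-\varepsilon/7}\rho$$
*and*
$$\frac{|x^J-x^\star|^2}{\sigma^2}=\sum_{i\in S}\frac{x_i^{\star2}}{\sigma^2+Lx_i^{\star2}}+(4+o(1))\frac{L^2}{m^2}\Lambda+o\Big(\frac sL\Big).\tag{6}$$

The sum in (6) is at most $s/L$. It is asymptotic to $s/L$ when $x^\star=\sigma\mathbf 1_S$.

### B. Support Size and the Gain from Averaging

**Theorem 5 (JOBS: Support and individual predictors).** *Assume (1). W.o.p., every solution $X$ has the following properties.*

*(i) Its set of nonzero rows differs from $\{i:|g_i|>t\}$ in $o(m)$ elements. In particular, it has $(1+o(1))m$ elements.*

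*(ii) $\operatorname{avg}|x_j-x^\star|^2=(2+o(1))\sigma^2L/m$.*

Thus the support does not grow with $K$, which was a design goal of [2]. Its size is set by $m$, although each predictor sees only $L\ll m$ measurements.

Part (ii) has the same order, up to logarithms, as the lower bound of Chatterji and Long [13] for an $m$-sparse interpolator of $L$ points. It is polynomially larger than (6). The step from the predictors to their average by Jensen's inequality, used in [2], therefore loses a polynomial factor here.

### C. Optimal Bootstrap Size

Put
$$L^\star=\frac12\Big(\frac{sm^2}{\Lambda}\Big)^{1/3},\qquad \mathcal R^\star=3\sigma^2\Big(\frac{s^2\Lambda}{m^2}\Big)^{1/3},\qquad\lambda=\frac L{L^\star}.$$

**Theorem 6 (JOBS: Two-thirds law).** *Let $s\le m^{1-\varepsilon}$ and $K\ge(m/L)^3$.*

*(i) If $\lambda\to1$, then for each $s$-sparse $x^\star$, w.o.p., $|x^J-x^\star|^2\le(1+o(1))\mathcal R^\star$.*

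*(ii) Suppose also that $s\ge m^\varepsilon$ and $K\ge m$. For every $1\le L\le m$ there is an $s$-sparse $x^\star$ such that, w.o.p., every solution satisfies*
$$|x^J-x^\star|^2\ge(1-o(1))\,\mathcal R^\star\min\Big\{2,\ \frac{2/\lambda+\lambda^2}{3}\Big\}.$$

The function $(2/\lambda+\lambda^2)/3$ has minimum $1$, attained only at $\lambda=1$. Under the assumptions of (ii), $L^\star$ is therefore the asymptotically unique optimal size. It does not depend on $\sigma$, and the optimal ratio $L^\star/m$ tends to zero. At this size, about $8m\Lambda/s$ samples suffice.

## V. Proofs of Main Theoretical Results

We construct a feasible point that nearly satisfies the optimality conditions. We then show that every solution is close to it. Subsections A–D assume (1).

### A. An Approximate Primal–Dual Pair

Let $w_i^\circ=(g_i^2-t^2)_+/(2m)$ for $i\notin S$, and let $w^\circ_i=0$ on $S$. Put $T=\{i\notin S:g_i^2\ge t^2-1\}$. The tail estimates of Section III-A and Bernstein's inequality, after truncation, give $\#T=O(m)$, $|w^\circ|_\infty\lesssim1/m$, and
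$$|w^\circ|_1=1+\tilde O(p),\qquad|w^\circ|^2=\frac{2+o(1)}m,\qquad\sum_iw_i^{\circ2}g_i^2=\frac{(4+o(1))\Lambda}m .\tag{7}$$
By Lemma 3, $G_j:=M_j(w^\circ)=D_j+\tilde O(\sqrt p)$. Define
$$u_j^\circ=G_j^{-1}z_j,\quad e_j=u_j^\circ-z_j,\quad V=\mathcal A^*u^\circ,\quad q_i=\|V_i\|^2,\quad\theta^2=\|u^\circ\|^2+Lp(t^2-1).$$
Let $X^\circ_{ij}=x_i^\star$ for $i\in S$, and $X_i^\circ=w_i^\circ V_i$ for $i\notin S$. Then $X^\circ$ is feasible.

**Lemma 7 (Approximate optimality).** *For all $i$ and $j$:*

*(a) $|e_j|\lesssim\sqrt{Lp}$ and $|a_i^Te_j|\lesssim\sqrt{Lp}$.*

*(b) $\bar V_i=p\sqrt m\,g_i+\tilde O(p\sqrt L)$. In particular, $|\bar V_i|\lesssim\sqrt{Lp}$.*

*(c) Both $q_i$ and $\theta^2$ equal $L(1+\tilde O(\sqrt p))$. For $i\notin S$,*
$$\theta^2-q_i=Lp\,(t^2-g_i^2)_++\tilde O(Lp\kappa).$$

*Proof.* We leave out one column, as in [14]. Let $G_j^{(i)}=G_j-w_i^\circ a_{ij}a_{ij}^T$ and $u_j^{(i)}=(G_j^{(i)})^{-1}z_j$. These do not depend on $a_i$. Since $G_j^{(i)}=D_j+\tilde O(\sqrt p)$, both $|e_j|$ and $|u_j^{(i)}-z_j|$ are $\tilde O(\sqrt{Lp})$. The Sherman–Morrison formula gives
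$$V_{ij}=\frac{a_i^Tu_j^{(i)}}{1+w_i^\circ a_{ij}^T(G_j^{(i)})^{-1}a_{ij}}=a_i^Tu_j^{(i)}\big(1-Lw_i^\circ+\tilde O(p^{3/2})\big).\tag{8}$$
By independence, $a_i^T(u_j^{(i)}-z_j)=\tilde O(\sqrt{Lp})$. Since $Lw_i^\circ\lesssim p$, this proves (a).

Let $\Gamma$ and $\Xi$ be the $m\times K$ matrices with columns $z_j/\sqrt K$ and $(u_j^{(i)}-z_j)/\sqrt K$. Column $j$ is supported in $\mathcal I_j$. Cauchy–Schwarz and (3) therefore give
$$\|\Xi\|_F^2\lesssim Lp,\qquad\|\Xi\|_{op}^2\lesssim Lp\max_rP_{rr}\lesssim Lp^2,\qquad\|\Xi\Xi^T\|_F\lesssim Lp^{3/2}.$$
Hence $|\bar u^{(i)}-pz|\le|\operatorname{avg}z_j-pz|+\|\Xi\|_{op}\lesssim p\sqrt L$. Independence and (8) prove (b).

For (c), note that $\Gamma\Gamma^T=P\circ zz^T$. With $\hat z=z/|z|$, (3) gives
$$\|\Gamma\Gamma^T-Lp\,\hat z\hat z^T\|_F\lesssim p^{5/2}m+p\sqrt m\lesssim Lp\kappa .$$
So the top eigenvalue of $\Gamma^T\Gamma$ is $\tilde O(Lp)$, and the other eigenvalues have $\ell_2$ norm $\tilde O(Lp\kappa)$. It follows that
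$$\|\Gamma\Xi^T\|_F^2=\operatorname{tr}(\Gamma^T\Gamma\,\Xi^T\Xi)\lesssim Lp\cdot Lp^2+Lp\kappa\cdot Lp^{3/2}\lesssim(Lp\kappa)^2 .$$
Thus $(\Gamma+\Xi)(\Gamma+\Xi)^T$ is within $\tilde O(Lp\kappa)$ of $Lp\,\hat z\hat z^T$ in Frobenius norm. Applying (2) to the difference gives
$$\operatorname{avg}(a_i^Tu_j^{(i)})^2=\|u^{(i)}\|^2+Lp(g_i^2-1)+\tilde O(Lp\kappa).$$
The vector $u_j^\circ-u_j^{(i)}=-w_i^\circ V_{ij}(G_j^{(i)})^{-1}a_{ij}$ has norm $\tilde O(p)$. Hence $\|u^{(i)}\|^2=\|u^\circ\|^2+\tilde O(p\sqrt L)$. Substituting in (8) yields
$$q_i=\|u^\circ\|^2+Lp(g_i^2-1)-2L^2w_i^\circ+\tilde O(Lp\kappa).$$
Finally, $\|u^\circ\|^2=L(1+\tilde O(\sqrt p))$, and $2L^2w_i^\circ=Lp(g_i^2-t^2)_+$ off $S$. This proves (c). ∎

### B. A Restricted Isometry Property for JOBS

The block RIP used in [2] cannot hold on $m$ rows, since each $A_j$ has rank at most $L$. The following substitute allows a few rows to change arbitrarily, while each other row $i$ moves along $V_i$. Put
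$$\Phi c=\mathcal A(\operatorname{diag}(c)V)=(M_j(c)u_j^\circ)_j,\qquad\nu(c)=L|c|+\sqrt{Lp}\,|c|_1 .$$

**Proposition 8 (RIP along the dual directions).** *W.o.p., the following hold for all $R$ with $\#R\le k_0$, all $H$ with nonzero rows in $R$, and all $c\in\mathbb R^n$ vanishing on $R$:*

*(a) $\|\Phi c-(\mathbf 1^Tc)u^\circ\|\lesssim\nu(c)$.*

*(b) $\|(\mathcal A^*\Phi c)_R\|\lesssim p^{1/6}\sqrt L\,\big(\nu(c)+\sqrt L\,|\mathbf 1^Tc|\big)$.*

*(c) $L\|H\|^2+L^2|c|^2+L(\mathbf 1^Tc)^2\lesssim\|\mathcal AH+\Phi c\|^2+p^{1/4}Lp\,|c|_1^2$.*

The proof is in Appendix C.

### C. Proof of Theorem 4

The argument is deterministic on the events above, none of which depends on the values of $x^\star$. Let $X$ be a solution and put $H=X-X^\circ$, so that $\mathcal AH=0$. For $i\notin S$, define
$$w_i=\|X_i\|/\theta,\qquad\Delta_i=w_i-w_i^\circ,\qquad Y_i=X_i-w_iV_i .$$
Set these to zero on $S$. Off $S$ we have $H_i=\Delta_iV_i+Y_i$. Let $\mathcal E=\sum_{w_i>0}\|Y_i\|^2/w_i$.

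*Step 1: A consequence of optimality.* For $i\notin S$, with the convention $0/0=0$,
$$2\theta\|X_i\|-2\langle V_i,X_i\rangle=\|Y_i\|^2/w_i+w_i(\theta^2-q_i),$$
$$2\theta\|X_i^\circ\|-2\langle V_i,X_i^\circ\rangle\le w_i^\circ(\theta^2-q_i).$$
We also have $\sum_i\|X_i\|\le\sum_i\|X_i^\circ\|$ and $\langle V,H\rangle=\langle u^\circ,\mathcal AH\rangle=0$. Summing over $i$ gives
$$\mathcal E+\sum_{i\notin S}\Delta_i(\theta^2-q_i)\le2\sum_{i\in S}(\theta+\sqrt{q_i})\|H_i\|\lesssim L\rho\|H_S\| .$$
If $g_i^2<t^2$, then $\Delta_i\ge0$. By Lemma 7(c), the summand on the left is at least $-\tilde O(Lp\kappa)|\Delta_i|$ on $T$, and at least $Lp|\Delta_i|/2$ off $T$.

Let $R$ consist of $S$ and the $\lfloor k_0/2\rfloor$ indices outside $S$ with the largest $|\Delta_i|$. Then $\#R\le k_0$. Put
$$c=\Delta_{R^c},\qquad\gamma=\|H_R\|+\sqrt L|\Delta|+|\mathbf 1^Tc| .$$
Since $|\Delta_T|_1\lesssim\sqrt m|\Delta|$ and $p\kappa\sqrt m=\rho\sqrt L$, we obtain $\mathcal E+Lp|\Delta_{T^c}|_1\lesssim L\rho\gamma$. Together with the choice of $R$, this gives
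$$\mathcal E\lesssim L\rho\gamma,\qquad|\Delta|_1\lesssim\gamma/\sqrt p,\qquad L|c|_\infty\lesssim\gamma/p^{1/4}.\tag{9}$$

*Step 2: The bound $\gamma\lesssim\rho$.* Let $w'=w_{R^c}$. By (4) and (9),
$$M_j(w')=G_j-M_j(w_R^\circ)+M_j(c)=D_j+\tilde O\big(\sqrt p+\gamma/\sqrt p\big).\tag{10}$$
The constraint $\mathcal AH=0$ reads
$$\mathcal AH_R+\Phi c=-\mathcal AY_{R^c}.\tag{11}$$
Its right side satisfies
$$\|\mathcal AY_{R^c}\|^2\le\max_j\|M_j(w')\|_{op}\,\mathcal E\lesssim L(\rho\gamma+\kappa\gamma^2).$$
For $i\in R\setminus S$, we have $\theta|\Delta_i|\le\|H_i\|+w_i^\circ|\sqrt{q_i}-\theta|$. Lemma 7(c) and (7) then give $\sqrt L|\Delta_R|\lesssim\|H_R\|+p\rho$. Combining these bounds with Proposition 8(c) yields
$$\gamma^2\lesssim\rho^2+\rho\gamma+(\kappa+p^{1/4})\gamma^2 .$$
The coefficient $\kappa+p^{1/4}$ is polynomially small, so $\gamma\lesssim\rho$. Consequently,
$$\mathcal E\lesssim L\rho^2,\quad|\Delta|\lesssim\rho/\sqrt L,\quad\nu(c)\lesssim\sqrt L\rho,\quad L|w'|_\infty\lesssim\kappa,\quad M_j(w')=D_j+\tilde O(\kappa).\tag{12}$$

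*Step 3: Rows outside $R$.* By (12), $\|Y_{R^c}\|^2\le|w'|_\infty\mathcal E\lesssim\kappa\rho^2$. Hence $\|H\|\lesssim\rho$. By Lemma 7(b),
$$|\bar H_{R^c}|\le|\Delta|\max_i|\bar V_i|+\|Y_{R^c}\|\lesssim\rho\sqrt\kappa .\tag{13}$$

*Step 4: Rows in $R$.* By the Lagrange multiplier rule, there are vectors $u_j$ supported in $\mathcal I_j$ such that $U=\mathcal A^*u$ satisfies $U_i\in\theta\,\partial\|X_i\|$ for all $i$. Put $d=u-u^\circ$.

Off $S$ we have $X_i=w_iU_i$, so $Y_i=w_i(\mathcal A^*d)_i$. Therefore $\mathcal E\ge\operatorname{avg}d_j^TM_j(w')d_j$, and (12) gives
$$\|d\|\lesssim\sqrt L\rho .\tag{14}$$
The right side of (11) equals $-(M_j(w')d_j)_j$. Apply $\mathcal A^*$ to (11) and keep the rows in $R$. By (5), Proposition 8(b), (12) and (14),
$$\|LH_R+(\mathcal A^*d)_R\|\lesssim L\rho\,(p^{1/4}+p^{1/6}+\kappa)\lesssim L\rho\kappa^{1/3}.\tag{15}$$

Let $\operatorname{soft}(\xi)=\big(1-\theta/(L\|\xi\|)\big)_+\xi$. This is a proximal map, so it is $1$-Lipschitz. The multiplier rule says that $X_i=\operatorname{soft}(X_i+U_i/L)$. With $Z_i=X_i^\circ+V_i/L$, (15) therefore implies
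$$\sum_{i\in R}\|X_i-\operatorname{soft}(Z_i)\|^2\lesssim\rho^2\kappa^{2/3}.\tag{16}$$

For $i\in R\setminus S$, the row $\operatorname{soft}(Z_i)$ is a nonnegative multiple of $V_i$, with norm $\big(w_i^\circ\sqrt{q_i}+(\sqrt{q_i}-\theta)/L\big)_+$. By Lemma 7(c), it is within $\tilde O(p\kappa/\sqrt L)$ of $X_i^\circ$. Since $\#R\le L$, these errors have total norm $\tilde O(\rho\sqrt p)$.

For $i\in S$, Lemma 7 gives
$$\bar Z_i=x_i^\star+\tilde O(\sqrt{p/L}),\qquad\|Z_i\|^2=(x_i^{\star2}+1/L)\big(1+\tilde O(\sqrt p)\big).$$
The mean of $\operatorname{soft}(Z_i)$ is thus $\hat x_i+\tilde O(\sqrt{p/L})$, uniformly in $x_i^\star$. These errors also have total norm $\tilde O(\rho\sqrt p)$.

*Step 5: Conclusion.* Off $S$, Lemma 7(b) gives $\bar X_i^\circ=\hat x_i+w_i^\circ\,\tilde O(p\sqrt L)$. By (7), these errors have total norm $\tilde O(p^{3/2})$. Together with (13) and (16), this proves
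$$|x^J-\hat x|\lesssim\rho\kappa^{1/3}\lesssim\rho\,m^{-\varepsilon/6},$$
which implies the first claim. By (7),
$$\sum_{i\notin S}\hat x_i^2=p^2m\sum_iw_i^{\circ2}g_i^2=(4+o(1))p^2\Lambda .$$
Also, $|\hat x_S-x^\star|^2$ is the sum in (6). This proves (6). ∎

### D. Proof of Theorem 5

For (ii), we have $\|X^\circ_{S^c}\|^2=\sum_iw_i^{\circ2}q_i=(2+o(1))p$, while $\|H\|\lesssim\rho=\kappa\sqrt p$.

For (i), let $E\subset S^c$ with $\#E\le2m$. By Proposition 8(a), (4) and (14),
$$\sum_{i\in E}(\|U_i\|^2-q_i)=2\langle\Phi\mathbf 1_E,d\rangle+\operatorname{avg}d_j^TM_j(\mathbf 1_E)d_j=2\,\#E\,\langle u^\circ,d\rangle+\tilde O(Lp\kappa m).\tag{17}$$
There are $(1+o(1))m$ indices outside $S$ with $g_i^2\ge t^2+\sqrt\kappa$. Any such index with $X_i=0$ has $|\Delta_i|\ge\sqrt\kappa/(2m)$. Since $|\Delta|^2\lesssim\kappa^2/m$, there are only $\tilde O(\kappa m)$ of these.

Take $E$ to be the remaining such indices. On $E$ we have $\|U_i\|=\theta$. Then (17) and Lemma 7(c) give $|\langle u^\circ,d\rangle|\lesssim Lp\kappa$.

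Now let $E\subset S^c$ be any set of at most $m$ nonzero rows with $g_i^2\le t^2-\sqrt\kappa$. Each summand in (17) is at least $Lp\sqrt\kappa/2$, so $\#E\lesssim\sqrt\kappa\,m$. Hence there are $o(m)$ such rows in all. Finally, $s=o(m)$, and only $o(m)$ indices satisfy $|g_i^2-t^2|<\sqrt\kappa$. ∎

### E. Proof of Theorem 6

Put $\eta=\varepsilon/40$. We apply the earlier results with $\eta$ in place of $\varepsilon$.

*Case 1: $m^\eta\sqrt{sm}\le L\le m^{1-\eta}$.* This range contains $(1+o(1))L^\star$, and
$$s/L+4p^2\Lambda=\mathcal R^\star(2/\lambda+\lambda^2)/3 .$$
Theorem 4 proves (i). With $x^\star=\mathbf 1_S$, it also proves (ii) in this range.

In the other cases, we show that the error exceeds $2\mathcal R^\star$. We use $\mathcal R^\star\lesssim(s/m)^{2/3}$ and $s/m\le m^{-\varepsilon}$.

*Case 2: $m^{-\eta}\sqrt{sm}\le L\le m^\eta\sqrt{sm}$.* Theorem 4 applies at sparsity $s'=\lfloor sm^{-4\eta}\rfloor$. A signal consisting of $s'$ ones has squared error at least
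$$(1-o(1))s'/L\ge\tfrac12m^{-5\eta}\sqrt{s/m}.$$
This suffices, since $5\eta<\varepsilon/6$.

*Case 3: $s/5\le L\le m^{-\eta}\sqrt{sm}$.* Take $x^\star=\mathbf 1_{S'}$, where $\#S'=s'=\lfloor sm^{-\eta/2}\rfloor$. The singular values of $A_{j,S'}$ are $(1+o(1))\sqrt L$. Write $z_j=z_j^\parallel+z_j^\perp$, where $z_j^\parallel$ is the projection onto the range of $A_{j,S'}$. Then $|z_j^\parallel|^2\lesssim s'$ and $\|z^\perp\|^2=(1+o(1))L$.

We have $z_j^\perp z_j^{\perp T}\preceq2z_jz_j^T+2z_j^\parallel z_j^{\parallel T}$. By (3), the matrix $\operatorname{avg}z_j^\parallel z_j^{\parallel T}$ has trace $\tilde O(s')$ and operator norm $\tilde O(s'p)$. Hence
$$\|\operatorname{avg}z_j^\perp z_j^{\perp T}\|_F\lesssim Lp+L/\sqrt m+s'\sqrt p\lesssim s'm^{-\eta/2}.$$
For $i\notin S'$, (2) now gives $\|(\mathcal A^*z^\perp)_i\|^2=\|z^\perp\|^2+o(s')$. Pairing the constraints with $z^\perp$ shows that every feasible $X$ satisfies
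$$\sum_i\|X_i\|\ge\sum_{i\in S'}\bar X_i+\|z^\perp\|-o(s'/\sqrt L).\tag{18}$$

We next build a feasible $X'$. On $S'$, let its columns be $\mathbf 1+h_j$, where $h_j=A_{j,S'}^+z_j-\mathbf 1/\sqrt L$. Here $|h_j|^2\lesssim s'/L$ and $|\mathbf 1^TA_{j,S'}^+z_j|\lesssim\sqrt{s'/L}$. Using $\sqrt x\le(1+x)/2$, these rows cost at most
$$s'+\mathbf 1^T\bar h+\|h\|^2/2=s'-(1+o(1))s'/\sqrt L .$$
The residual is $v_j=z_j^\perp+A_{j,S'}\mathbf 1/\sqrt L$, and $\|v\|^2=\|z^\perp\|^2+(1+o(1))s'$.

Fit $v_j$ by the solution of least Euclidean norm on the other columns, which are independent of $v_j$. Its squared norm is $|v_j|^2$ divided by a chi-squared variable with $n-s'-\#\mathcal I_j+1$ degrees of freedom [15, Theorem 3.2.12]. By Cauchy–Schwarz, these rows cost at most
$$\|v\|\big(1+\tilde O(p+m^{-1/2})\big)\le\|z^\perp\|+(\tfrac12+o(1))s'/\sqrt L .$$
Comparison with (18) gives $\sum_{i\in S'}(1-x_i^J)\ge(\frac12-o(1))s'/\sqrt L$. Therefore
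$$|x^J-x^\star|^2\ge s'/(5L)\ge\sqrt{s/m}.$$

*Case 4: $L\le s/5$.* Take $x^\star=\mathbf 1_S$. By (3), $\operatorname{avg}|D_jy|^2=(1+o(1))Ls$. The smallest singular value of $A$ is $(1-o(1))\sqrt n$. Solving each system with least Euclidean norm therefore gives objective value at most $(1+o(1))\sqrt{Ls}\le s/2$. Hence $|x^J|_1\le s/2$, and $|x^J-x^\star|^2\ge s/4$.

*Case 5: $L\ge m^{1-\eta}$.* Take $x^\star=0$. Put $\mu=m^\eta$ and $p_1=\mathbb P(1\in\mathcal I_1)\ge1/(2\mu)$. The bounded differences inequality and (2) give $|z_j|^2=p_1m+\tilde O(\sqrt m)$. Define $t_1>t_2$ by
$$n\,\mathbb P(|g_1|>t_1)=m\mu^3,\qquad n\,\mathbb P(|g_1|>t_2)=m\mu^4 .$$
Then $t_1^2-t_2^2\ge1$ and $t_1\lesssim1$.

Let $w$ be the uniform probability vector on $\{i:|g_i|>t_1\}$. The matrix $X'_{ij}=w_ia_i^TM_j(w)^{-1}z_j$ is feasible. By Cauchy–Schwarz and Lemma 3, a solution $X$ satisfies
$$\Big(\sum_i\|X_i\|\Big)^2\le\sum_{w_i>0}\frac{\|X_i'\|^2}{w_i}=\operatorname{avg}z_j^TM_j(w)^{-1}z_j\le\frac{p_1m\,(1+\tilde O(\mu^{-3/2}))}{1-p_1+p_1t_1^2}.\tag{19}$$

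Let $\zeta_j=z_j-p_1z$ and $Q=\operatorname{avg}\zeta_j\zeta_j^T$. The inclusion indicators of distinct measurements have covariance $O(1/m)$. Since $K\ge m$, Hoeffding's inequality gives
$$|\bar\zeta|\lesssim1,\qquad\|Q\|_F\lesssim\sqrt m,\qquad\operatorname{tr}Q=p_1(1-p_1)m+\tilde O(\sqrt m).$$
Write $g=g'+g''$, where $g'$ is $g$ clipped to $[-t_2,t_2]$. Then $|g''|\lesssim\mu^2\sqrt m$. Put $W_{ij}=p_1|z|g_i'+a_i^T\zeta_j$. By (2),
$$\|W_i\|^2\le p_1m(1-p_1+p_1t_2^2)+\tilde O(\sqrt m).$$
Pairing the constraints with $(z_j)_j$ gives
$$\operatorname{avg}|z_j|^2=\langle W,X\rangle+p_1|z|\,g''^Tx^J .$$
Divide by $p_1m$ and use (19) to obtain
$$1\le\Big(\frac{1-p_1+p_1t_2^2}{1-p_1+p_1t_1^2}\Big)^{1/2}+\tilde O(\mu^{-3/2})+\tilde O(\mu^2)\,|x^J| .$$
The square root is at most $1-p_1/(2t_1^2)$, so $\mu^{-3}\lesssim|x^J|$. Thus $|x^J|^2\ge m^{-7\eta}$. This suffices, since $7\eta<2\varepsilon/3$. ∎

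## VI. Conclusion and Future Work

JOBS does not need a noise tolerance to be consistent. The bootstrap size acts as its regularization parameter. A small $L$ shrinks the signal, and a large $L$ lets shared noise survive the averaging. Balancing the two gives the two-thirds law.

The results are asymptotic, and their error terms hide logarithmic factors. They do not cover the penalized program or the small dimensions simulated in [2]. Future work could treat that program, correlated designs, and ensembles with $K<(m/L)^3$.

## VII. Appendix

### A. Proof of Lemma 2

Fix a set $E$ of size $k$ and a ternary $c'$ supported in $E$. Condition on the $b_i$ with $c_i'\ne0$. Markov's inequality gives
$$\sum_{i\in E,\ c_i'=0}|\langle b_i,b(c')\rangle|\le\psi\ell k\,\|b(c')\|\tag{20}$$
except with probability $2^ke^{-k\ell}$. There are at most $(3n)^k$ pairs $(E,c')$. We also use the decoupling identity
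$$\|b(c)\|^2-\sum_ic_i^2\|b_i\|^2=4\,\mathbb E_F\langle b(c_F),b(c_{F^c})\rangle,\tag{21}$$
where $F$ is a uniformly random subset of the indices.

Let $B$ be the maximum of $\|b(c)\|$ over ternary $c$ supported in $E$. By (20) and (21), $B^2\le k\beta^2+4\psi\ell kB$. This proves (i).

W.o.p., (20) holds for all $k$. Let $c,c'$ be ternary, with disjoint supports of sizes $k\ge k'$. By (20) and (i),
$$|\langle b(c),b(c')\rangle|\lesssim\psi k(\beta\sqrt{k'}+\psi k').$$
Add the same expression with $k$ and $k'$ exchanged, so that the bound holds in either order. Integrating by Lemma 1 gives, for all real $c,c'$ with disjoint supports,
$$|\langle b(c),b(c')\rangle|\lesssim\psi\beta\big(|c|_1|c'|+|c||c'|_1\big)+\psi^2|c|_1|c'|_1 .$$
Now (21) proves (ii). ∎

### B. Proof of Lemma 3

Condition on $z$, $g$ and the samples. Fix a unit vector $\xi$ supported in $\mathcal I_j$, and put $\alpha=z^T\xi/|z|$. Then $a_i^T\xi=\alpha g_i+\sqrt{1-\alpha^2}\,\tilde g_i$, where the $\tilde g_i$ are i.i.d. standard normal. So $\xi^TM_j(w)\xi$ has mean $|w|_1+\alpha^2\sum_iw_i(g_i^2-1)$.

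By (2) and the Gaussian tail bound, its deviation is $\tilde O(|w|\sqrt\tau+|w|_\infty\tau)$, except with probability $4e^{-\tau}$. Take $\tau=3L+\ell$ and a union bound over a $1/4$-net of size at most $9^L$. Since $|w|^2\le|w|_1|w|_\infty$, the claim follows. ∎

### C. Proof of Proposition 8

Condition on $z$ and on samples satisfying the estimates of Section III-B. Put $\tilde M_j(c)=M_j(c)-(\mathbf 1^Tc)D_j$. Then
$$\Phi c=b(c)+f(c)+(\mathbf 1^Tc)u^\circ,\qquad b(c)=(\tilde M_j(c)z_j)_j,\quad f(c)=(\tilde M_j(c)e_j)_j .$$
Here $b(c)=\sum_ic_ib_i$, and the vectors $b_i=(a_{ij}a_{ij}^Tz_j-z_j)_j$ are independent.

*Step 1: The main term.* For a unit tuple $\xi$, we have $\langle b_i,\xi\rangle=a_i^TNa_i-\operatorname{tr}N$, where $N=\operatorname{avg}D_j\xi_jz_j^T$. For any matrix $M$,
$$\operatorname{tr}(N^TM)^2\le\operatorname{avg}|D_jMz_j|^2 .$$
If $M$ has zero diagonal, the right side is at most
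$$\max_j|z_j|^2\sum_{r\ne r'}P_{rr'}M_{rr'}^2\lesssim Lp^2\|M\|_F^2 .$$
If $M$ is diagonal, it is $\tilde O(p)\|M\|_F^2$. Since $Lp\ge1$, we get $\|N\|_F\lesssim p\sqrt L$. So Lemma 2 applies with $\psi\lesssim p\sqrt L$.

By Lemma 7, $\operatorname{avg}(a_i^Tz_j)^2=L(1+\tilde O(\sqrt p))$. Hence $\|b_i\|^2=L^2(1+\tilde O(\sqrt p))$, and Lemma 2(ii) gives
$$\|b(c)\|^2=L^2|c|^2+\tilde O(\sqrt p\,\nu(c)^2).\tag{22}$$
Also, $|\langle b_i,(z_j)_j\rangle|\lesssim\psi\sqrt L\lesssim Lp$ and $\|e\|\lesssim\sqrt{Lp}$. Therefore
$$|\langle b(c),u^\circ\rangle|\lesssim\sqrt{Lp}\,\nu(c).\tag{23}$$

*Step 2: The bound $\|f(c)\|\lesssim p^{1/6}\nu(c)$.* By Lemma 1, we may take $c$ ternary with $k$ nonzero entries. If $k\le mp^{1/3}$, then (4) and Lemma 7(a) give
$$|\tilde M_j(c)e_j|\le|A_j(c\circ A^Te_j)|+k|e_j|\lesssim\sqrt{Lp}\,(\sqrt{Lk}+k)\lesssim p^{1/6}L\sqrt k .$$

For larger $k$, partition the samples into fixed groups $J$ of size between $1/p$ and $3/p$. W.o.p., each measurement lies in $\tilde O(1)$ samples of each group. Choose each $\xi_j$ from a $1/4$-net of the unit sphere of $\mathbb R^{\mathcal I_j}$, and choose $\alpha$ from a $1/2$-net of the unit sphere of $\mathbb R^J$. This gives $e^{O(m)}$ matrices $N=\sum_{j\in J}\alpha_j\xi_j\xi_j^T$, and
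$$\Big(\sum_{j\in J}\|\tilde M_j(c)\|_{op}^2\Big)^{1/2}\le4\max_N\sum_ic_i(a_i^TNa_i-\operatorname{tr}N).$$
By the Schur test,
$$\|N\|_F^2\le\max_{j\in J}\sum_{j'\in J}(\xi_j^T\xi_{j'})^2\le\max_{j\in J}\sum_{j'\in J}|D_{j'}\xi_j|^2\lesssim1 .$$
Use the exponential moment bound after (2), and take a union bound over $N$ and the at most $(2n)^k$ vectors $c$. This shows that the maximum above is $\tilde O(m+k)$. For $k>mp^{1/3}$, it follows that
$$\|f(c)\|\lesssim\sqrt{Lp}\,\sqrt p\,(m+k)\lesssim p^{1/6}\sqrt{Lp}\,k .$$

*Step 3: The bound $\|(\mathcal A^*b(c))_R\|\lesssim p^{1/4}\sqrt L\,\nu(c)$.* Again take $c$ ternary, with $k$ nonzero entries outside $R$. If $k\le k_0$, then (5) gives
$$|A_{j,R}^T\tilde M_j(c)z_j|\lesssim Lp^{1/4}\sqrt{Lk}+k\sqrt{k_0L}\lesssim p^{1/4}L^{3/2}\sqrt k .$$

If $k>k_0$, condition on the columns in $R$. We may assume $\max_j\|A_{j,R}\|_{op}\lesssim\sqrt L$. This condition involves only those columns, and by (5) it holds for all $R$ simultaneously. The vectors $(\mathcal A^*b_i)_R$, $i\notin R$, are then independent and satisfy the hypothesis of Lemma 2 with $\psi\lesssim Lp$. By the case $k=1$, their norms are $\tilde O(p^{1/4}L^{3/2})$.

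Apply Lemma 2(i), with a union bound over the at most $(n+1)^k$ sets $R$. This gives the bound $\tilde O(p^{1/4}L^{3/2}\sqrt k+Lpk)$, as required.

*Step 4: Conclusion.* Part (a) follows from Steps 1 and 2. Part (b) follows from Steps 2 and 3, (5), and the bound $\|V_R\|\lesssim\sqrt{k_0L}\lesssim p^{1/4}L$.

For (c), consider $\mathcal AH$, $b(c)$ and $(\mathbf 1^Tc)u^\circ$. Their squared norms are given by (5), (22) and Lemma 7. Their pairwise inner products are bounded by Step 3, (23) and the bound on $\|V_R\|$. Writing $\Omega$ for the left side of (c), we obtain
$$\|\mathcal AH+b(c)+(\mathbf 1^Tc)u^\circ\|^2=\Omega+\tilde O\big(p^{1/4}(\Omega+Lp|c|_1^2)\big).$$
By Step 2, $\|f(c)\|^2\lesssim p^{1/3}(\Omega+Lp|c|_1^2)$. Absorbing the small multiples of $\Omega$ proves (c). ∎
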